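# Efficient estimation of the extreme value index under competing risks, for weak and strong censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the extreme value index $\gamma_k$ attached to one cause of failure, from randomly censored data with competing risks. Worms and Worms proved that a Hill-type estimator is asymptotically normal when all causes and the censoring have regularly varying tails and the censoring is weak, that is, $r=\gamma_k/\gamma_C<1$. We construct an estimator which is asymptotically normal at the same rate for every dominatedly varying censoring tail, with no tail assumption on the other causes. We prove that it is locally asymptotically minimax. In the regularly varying case its variance is explicit for all $r$, and is at most $1-r^2$ times the earlier variance when $r<1$. An application to extreme quantiles is given.

## 1. Introduction

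In a clinical trial or a reliability test, a lifetime can end for several reasons, and censoring can cut its observation short. When one reason is of special interest, the others cannot be merged with the censoring, because they need not be independent of it. This paper determines how precisely the upper tail attached to one cause can be estimated from such data.

Let $X>0$ be a lifetime and $\mathcal C\in\{1,\dots,K\}$ its cause. Let $C>0$ be a censoring time independent of $(X,\mathcal C)$. The distribution functions $F$ of $X$ and $G$ of $C$ are continuous, with tails $\bar F$ and $\bar G$. We observe $n$ independent copies $(Z_i,\xi_i)$ of
$$Z=\min(X,C),\qquad \xi=\mathcal C\,\mathbb I_{X\le C}.$$
For a fixed cause $k$, the function $\bar F^{(k)}(x)=\mathbb P(X>x,\ \mathcal C=k)$ is regularly varying with index $-1/\gamma_k<0$. The target is $\gamma_k$.

Worms and Worms (2018) introduced this problem. Their estimator is an Aalen–Johansen integral of $\log(x/t_n)$ above a deterministic threshold $t_n$. Put $v_n=n\bar F^{(k)}(t_n)\bar G(t_n)$. Besides a second order condition on $\bar F^{(k)}$, their Theorem 1 assumes that:

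- the tails of all $K$ causes are regularly varying, and so is $\bar G$, with index $-1/\gamma_C$;
- $v_n$ grows at least like a power of $n$;
- $r=\gamma_k/\gamma_C<1$.

It gives asymptotic normality at rate $\sqrt{v_n}$, with variance
$$\sigma^2=\gamma_k^2\,\frac{1+r^2-2cr}{(1-r)^3},\qquad c=\lim_{x\to\infty}\frac{\bar F^{(k)}(x)}{\bar F(x)}.\tag{1}$$

The other results known to us concern $K=1$. There, the estimator of Beirlant et al. (2007) and Einmahl et al. (2008) has variance $\gamma_1^2(1+r)$ for every $r$. Beirlant, Worms and Worms (2019) and Bladt and Rodionov (2023) treat Kaplan–Meier integrals with a random threshold, and Bladt et al. (2026) correct their bias. Strong censoring is reached by a Box–Cox transform in Beirlant, Worms and Worms (2019), and by a powered and truncated Nelson–Aalen integral in Necir et al. (2026).

These methods rely on the fact that $\bar F(tx)/\bar F(t)$ is determined by the hazard on $[t,tx]$. With competing risks, $\bar F^{(k)}(tx)/\bar F^{(k)}(t)$ involves the hazards up to infinity, and strong censoring hides them. Cure models present a related difficulty (Beirlant, Bladt and Van Keilegom, 2025). We know of no central limit theorem for $\gamma_k$ under competing risks when $r\ge1$, and of no information bound for any $r$. Both are obtained here.

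To define the estimator, choose a threshold $t_n$ and a window length $L_n$. Set $s_i=\log(Z_i/t_n)$ and, for $0<s\le L_n$,
$$Y(s)=\#\{i:s_i\ge s\},\quad N_j(s)=\#\{i:0<s_i\le s,\ \xi_i=j\},\quad \hat R(s)=\prod_{0<u\le s}\Big(1-\frac{\Delta N_0(u)}{Y(u)}\Big).$$
The intensity of $N_k$ is nearly proportional to $\hat R(s)e^{-s/\gamma_k}$. A weight which sums to zero over the observed failures from cause $k$ eliminates the unknown proportionality factor. We use the weight $\hat q$ defined on $[0,L_n]$ by
$$\hat q(s)=\hat q(0)+s+\int_{(0,s]}\frac{\hat\Psi}{Y^2}\,dN_0,\qquad \hat\Psi(s)=\int_{(s,L_n]}\hat q\,dN_k,\qquad \hat\Psi(0)=0.\tag{2}$$
This linear system is solved in one downward pass through the data, with $\hat q(L_n)$ as the only unknown. The estimator is $\hat\gamma^*_{n,k}=1/\hat\alpha$, where $\hat\alpha$ solves
$$\int_0^{L_n}\hat q(s)\hat R(s)e^{-\hat\alpha s}\,ds=0.\tag{3}$$
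By Lemma 2, (2) and (3) almost surely have unique solutions whenever $N_k(L_n)\ge1$. We set $\hat\gamma^*_{n,k}=1$ if $N_k(L_n)=0$ or $\hat\alpha\le0$. We also put $\hat{\mathcal I}_n=\int_0^{L_n}\hat\Psi(s)\,ds$.

Optimising a censoring-weighted estimating equation is a classical idea of semiparametric theory (Robins and Rotnitzky, 1992). Efficient estimation for cumulative incidence functions, away from the tail, is studied by Mao and Lin (2017).

Section 2 states the results, Section 3 compares the variances numerically, and Section 4 concludes. The proofs are in Section 5, with three technical lemmas in the Appendix.

## 2. Assumptions and statement of the results

For the cause of interest we keep the second order condition of Worms and Worms. Write $\bar F^{(k)}(x)=x^{-1/\gamma_k}l_k(x)$. We assume that, for some $\rho\le0$ and all $x>0$,
$$\frac{l_k(tx)}{l_k(t)}=1+g(t)\{h_\rho(x)+o(1)\}\quad(t\to\infty),\qquad h_\rho(x)=\int_1^xu^{\rho-1}du.\tag{4}$$
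Here $g\to0$ has constant sign and $|g|$ is regularly varying with index $\rho$. We also allow $g=0$ with $l_k$ eventually constant.

Nothing is assumed about the tails of the other causes. The censoring tail is positive and dominatedly varying:
$$\liminf_{t\to\infty}\bar G(2t)/\bar G(t)>0.\tag{5}$$
The tuning sequences satisfy
$$t_n\to\infty,\quad v_n\to\infty,\quad \sqrt{v_n}\,g(t_n)\to\lambda\in\mathbb R,\quad L_n\to\infty,\quad L_n/\log v_n\to0.\tag{6}$$
Under the hypotheses of Worms and Worms, all these conditions hold with $L_n=\log\log n$.

The variance is described by a deterministic version of (2). Omitting the index $n$, put for $s\ge0$
$$A(s)=\frac{\bar F^{(k)}(te^s)}{\bar F^{(k)}(t)},\qquad S(s)=\frac{\bar F(te^s)}{\bar F^{(k)}(t)},\qquad R(s)=\frac{\bar G(te^s)}{\bar G(t)},$$
$$\Lambda=-\log R,\qquad y=SR,\qquad d\mu=-dA,\qquad d\pi=R\,d\mu,\qquad d\nu=d\Lambda/y.$$
By Lemma 1, there is a unique bounded function $q$ on $[0,L]$ such that
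$$q(s)=q(0)+s+\int_0^s\psi\,d\nu,\qquad \psi(s)=\int_s^Lq\,d\pi,\qquad\psi(0)=0,\tag{7}$$
and then $\psi\ge0$. Define
$$I_n=\int_0^L\psi(s)\,ds,\qquad m_n=\frac{\gamma_k^2(1-\gamma_k\rho)}{I_n}\int_0^Le^{\rho s}\psi(s)\,ds.$$

**Theorem 1.** *Under (4), (5) and (6), $I_n$ is bounded away from $0$ and $\infty$, and*
$$\frac{\sqrt{I_n}}{\gamma_k^2}\Big\{\sqrt{v_n}(\hat\gamma^*_{n,k}-\gamma_k)-\lambda m_n\Big\}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat{\mathcal I}_n}{v_nI_n}\xrightarrow{\mathbb P}1.$$
*In particular, if $\lambda=0$, then $\hat{\mathcal I}_n^{1/2}(\hat\gamma^*_{n,k}-\gamma_k)/(\hat\gamma^*_{n,k})^2\xrightarrow{d}\mathcal N(0,1)$.*

*These convergences remain true when $t_n$ is the order statistic $Z_{(n-j_n)}$, provided $j_n\to\infty$ and (6) holds in probability.*

**Theorem 2.** *Suppose in addition that $\bar G$ is regularly varying with index $-r/\gamma_k$, for any $r\ge0$, and that $\bar F^{(k)}/\bar F\to c\in[0,1]$. Put*
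$$\theta=\tfrac12\Big(1+r+\sqrt{(1+r)^2-4cr}\Big).$$
*Then, for either kind of threshold, $\sqrt{v_n}(\hat\gamma^*_{n,k}-\gamma_k)\xrightarrow{d}\mathcal N(\lambda m_*,\sigma_*^2)$, where*
$$\sigma_*^2=\gamma_k^2(1+r)\,\theta^2,\qquad m_*=\gamma_k^2\,\frac{(1-\gamma_k\rho)(1+r)\,\theta}{(1+r-\gamma_k\rho)(\theta-\gamma_k\rho)}.\tag{8}$$

**Remark 1.** Let $r<1$. Since $cr=\theta(1+r-\theta)$ and $\theta\ge1$,
$$1+r^2-2cr=(\theta-1)^2+(\theta-r)^2\ge\theta^2(1-r)^2 .$$
Comparison with (1) gives $\sigma_*^2\le(1-r^2)\sigma^2$ for every $c$.

The gain concerns the variance. The constant $m_*$ is at least the bias constant $\gamma_k^2/(1-\gamma_k\rho)$ of Worms and Worms, with equality if $\rho=0$. So the mean squared errors are not ordered in general when $\lambda\rho\ne0$. The same trade-off is known for $K=1$ (Beirlant, Worms and Worms, 2019, Remark 2).

**Remark 2.** Condition (5) cannot be dropped. Suppose that it fails, with $\bar G>0$, $K=1$ and $F$ Pareto. There are then $x_j\to\infty$ with $\bar G((1+1/j)x_j)\le\bar G(x_j)/j$. Let $t_n$ run through the $x_j$ so slowly that $v_n\to\infty$. Then $R(s)\to0$ for $s>0$, so the expected number of observed failures above $t_n$ is $o(v_n)$. For every $h$, multiplying the hazard above $t_n$ by $1+h/\sqrt{v_n}$ therefore produces a Kullback–Leibler divergence $o(v_n)h^2/v_n\to0$. No estimator is locally uniformly $\sqrt{v_n}$-consistent.

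We now show that the variance cannot be lowered. Let $P$ be the law of $(X,\mathcal C)$, and keep $G$ fixed. For $0<\delta\le1/2$ and $M>0$, let $\mathcal Q_n(\delta,M)$ be the set of laws $Q$ of $(X,\mathcal C)$, with continuous lifetime distribution, such that:

- $\sup_E|Q(E)-P(E)|\le\delta\,\bar F^{(k)}(t_n)$;
- on $(t_n,\infty)$, the measure $Q(X\in dx,\mathcal C=k)$ is proportional to $x^\beta P(X\in dx,\mathcal C=k)$, for some $|\beta|\le M/\sqrt{v_n}$.

The index of such a law is given by $1/\gamma_k(Q)=1/\gamma_k-\beta$. Put $\tau_n(Q)=\sqrt{v_n(Q)I_n(Q)}/\gamma_k^2$.

**Theorem 3.** *Let $K\ge2$, and assume (4), (5) and (6) with a deterministic threshold and $\lambda=0$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Let $\ell_0$ be its mean under $\mathcal N(0,1)$.*

*(i) For every $\delta$ and every sequence of estimators $T_n$, even if it uses $G$,*
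$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{Q\in\mathcal Q_n(\delta,M)}\mathbb E_Q\,\ell\big(\tau_n(Q)(T_n-\gamma_k(Q))\big)\ge\ell_0.$$
*This also holds with $\tau_n(P)$ in place of $\tau_n(Q)$.*

*(ii) For every $\delta$ and $M$, $\mathbb E_Q\,\ell\big(\tau_n(Q)(\hat\gamma^*_{n,k}-\gamma_k(Q))\big)\to\ell_0$ uniformly over $\mathcal Q_n(\delta,M)$.*

*(iii) Under the assumptions of Theorem 2, $\tau_n(Q)\sim\sqrt{v_n}/\sigma_*$ uniformly over $\mathcal Q_n(\delta_n,M)$ whenever $\delta_n\to0$. Thus $\sigma_*^2$ is the local asymptotic minimax variance.*

**Remark 3.** For $c=0$ we get $\sigma_*^2=\gamma_k^2(1+r)^3$. For $c=1$ we get
$$\sigma_*^2=\gamma_k^2(1+r)\max(1,r)^2 .$$
The value $r=1$ is therefore a transition of the statistical problem itself. If $r\le1$, allowing for rare competing causes costs nothing, and the single-cause variance $\gamma_k^2(1+r)$ is attained. If $r>1$, the mere possibility of a competing cause multiplies that variance by $r^2$.

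Finally, let $x^{(k)}_{p_n}$ satisfy $\bar F^{(k)}(x^{(k)}_{p_n})=p_n$. With $\bar G_n$ the Kaplan–Meier estimator of $\bar G$, define the Weissman-type estimator
$$\hat x_n=t_n\Big(\frac{\hat p}{p_n}\Big)^{\hat\gamma^*_{n,k}},\qquad \hat p=\frac1{1-e^{-1/\hat\gamma^*_{n,k}}}\sum_{t_n<Z_i\le et_n}\frac{\mathbb I_{\xi_i=k}}{n\bar G_n(Z_i^-)}.$$

**Corollary 1.** *Assume (4), (5) and (6), with a deterministic threshold and $\rho<0$. If $d_n=\bar F^{(k)}(t_n)/p_n\to\infty$ and $\log d_n=o(\sqrt{v_n})$, then*
$$\frac{\sqrt{v_n}}{\log d_n}\Big(\frac{\hat x_n}{x^{(k)}_{p_n}}-1\Big)=\sqrt{v_n}(\hat\gamma^*_{n,k}-\gamma_k)+o_{\mathbb P}(1).$$

## 3. Numerical comparison

The table evaluates formulas (8) and (1); it is not a simulation. Each cell gives $\sigma_*^2/\gamma_k^2$, followed in parentheses by $\sigma^2/\gamma_k^2$ when the earlier theorem applies.

| | $r=0.25$ | $r=0.5$ | $r=0.8$ | $r=1$ | $r=2$ |
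|---|---|---|---|---|---|
| $c=0$ | 1.95 (2.52) | 3.38 (10) | 5.83 (205) | 8 | 27 |
| $c=1/2$ | 1.63 (1.93) | 2.57 (6) | 4.27 (105) | 5.83 | 20.56 |
| $c=1$ | 1.25 (1.33) | 1.5 (2) | 1.8 (5) | 2 | 12 |

For every $c$, the ratio $\sigma^2/\sigma_*^2$ tends to infinity as $r\uparrow1$.

## 4. Conclusion

The cause-specific extreme value index can be estimated at rate $\sqrt{v_n}$ without weak censoring, without regularity of the competing tails and without polynomial growth of $v_n$. One estimator attains the information bound in all these situations and comes with a standard error. Its finite-sample behaviour, the choice of $t_n$ and $L_n$ from the data, and bias correction are not studied here.

## 5. Proofs

On the window $[0,L]$, the deterministic factors that arise are at most $v^{o(1)}$, while each empirical error gains a power of $v$. Crude bounds therefore suffice for the remainders. The variance and the bias need sharp bounds. These come from a Hardy-type inequality (Lemma 1), which uses nothing about the other causes except $S\ge A$.

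To cover random thresholds and local alternatives at once, we work with triangular arrays. The sample size and all distributions may depend on $n$, and $v$ is the sample size times $\bar F^{(k)}(t)\bar G(t)$. The constants $\alpha=1/\gamma_k$, $\rho$ and $\lambda$ stay fixed. An array is *admissible* if:

- **(H1)** $v\to\infty$, $L\to\infty$ and $L=o(\log v)$;
- **(H2)** $\Lambda(s)\le b(1+s)$ for all $s\ge0$, with $b$ independent of $n$;
- **(H3)** for some $\alpha_n=\alpha+O(v^{-1/2})$,
$$\sqrt v\,\{A(s)-e^{-\alpha_ns}\}=\lambda e^{-\alpha s}h_\rho(e^s)+e_n(s),\qquad\sup_{s\ge0}e^{3\alpha s/4}|e_n(s)|\to0.$$

We write $X_n=O^*(a_n)$ if $v^{-\varepsilon}X_n/a_n\to0$ in probability for every $\varepsilon>0$. The sign $\lesssim$ hides a constant independent of $s$ and of large $n$. The supremum norm on $[0,L]$ is $\|\cdot\|$. Integrals without limits are over $[0,L]$, and $I=I_n$.

An admissible array satisfies $A(s)\lesssim e^{-3\alpha s/4}$ on $[0,\infty)$, and
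$$\|A-e^{-\alpha\cdot}\|=O(v^{-1/2}),\qquad\|e^{\alpha\cdot}A-1\|\to0,\qquad \frac1{R(L)}+\frac1{y(L)}+\nu[0,L]=O^*(1).\tag{9}$$
We often use the following form of integration by parts. If $f$ has bounded variation on an interval $J$ and $\mathsf m$ is a signed measure, then
$$\Big|\int_Jf\,d\mathsf m\Big|\le\big(\sup_J|f|+\operatorname{var}_Jf\big)\sup_{J'}|\mathsf m(J')|,\tag{10}$$
where $J'$ ranges over the subintervals of $J$.

Put $w(s)=\int_0^s\psi\,d\nu$ and
$$\zeta_i=\mathbb I_{0<s_i\le L}\Big\{q(s_i)\mathbb I_{\xi_i=k}+\frac{\psi(s_i)}{y(s_i)}\mathbb I_{\xi_i=0}\Big\}-\mathbb I_{s_i>0}\,w(s_i\wedge L),\qquad W=\frac1{\sqrt v}\sum_i\zeta_i.$$
The theorems follow from three propositions.

**Proposition 1.** *For an admissible array, $W/\sqrt I\xrightarrow{d}\mathcal N(0,1)$, $\hat{\mathcal I}_n/v-I\xrightarrow{\mathbb P}0$, and*
$$\sqrt v\,(\hat\gamma^*_{n,k}-1/\alpha_n)=\gamma_k^2W/I+\lambda m_n+o_{\mathbb P}(1).$$

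**Proposition 2.** *Consider an admissible array in which $R(s)=\bar G(te^s)/\bar G(t)$, where $t\to\infty$ and $\bar G$ is a fixed regularly varying function of index $-\alpha r$. If $A(s)/S(s)\to c$ for every $s$, then $\gamma_k^4/I\to\sigma_*^2$ and $m_n\to m_*$.*

**Proposition 3.** *Under the assumptions of Theorem 3, fix $\delta$. There are laws $Q_h=Q_{n,h}$, $h\in\mathbb R$, such that for each $h$:*

*(a) $Q_h\in\mathcal Q_n(\delta,M)$ for $M$ and $n$ large;*

*(b) $\tau_n(Q_0)\le\tau_n(P)$ and $\tau_n(Q_0)(\gamma_k(Q_h)-\gamma_k)\to h$;*

*(c) under $Q_0$, the log-likelihood ratio of the observed sample, for $Q_h$ against $Q_0$, is $hW_n'-h^2/2+o_{\mathbb P}(1)$, where $W_n'\xrightarrow{d}\mathcal N(0,1)$ does not depend on $h$.*

**Proof of Theorems 1 and 2.** The uniform inequality for extended regular variation (de Haan and Ferreira, 2006, Theorem B.2.18), applied to $\pm l_k$, strengthens (4) as follows. For every $\varepsilon>0$,
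$$\sup_{x\ge1}\,x^{-\max(\rho+\varepsilon,0)}\Big|\frac{l_k(tx)}{l_k(t)}-1-g(t)h_\rho(x)\Big|=o(|g(t)|).\tag{11}$$
So (H3) holds with $\alpha_n=\alpha$, and even with $7\alpha/8$ in place of $3\alpha/4$. Iterating (5) gives (H2). For a deterministic threshold, both theorems now follow from Lemma 1 and Propositions 1 and 2.

For a random threshold we condition on it, as Bladt and Rodionov (2023) do. Given $Z_{(n-j_n)}=t$, the $j_n$ exceedances and their marks, taken in random order, form an independent sample. It comes from the model in which $X$ and $C$ are conditioned to exceed $t$. This model has the same functions $A,S,R$, and its value of $v$ is $v_nj_n/\{n\bar F(t)\bar G(t)\}$.

Since $(\bar F\bar G)(Z_{(n-j_n)})$ is a uniform order statistic, $v/v_n\to1$ in probability. Every subsequence has a further subsequence along which this limit and (6) hold almost surely. Along it the conditional array is almost surely admissible. The propositions and dominated convergence conclude. ∎

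**Proof of Theorem 3.** Take any sequence $Q\in\mathcal Q_n(\delta,M)$. Then $v_n(Q)/v_n\in[1-\delta,1+\delta]$, and $A_Q(s)$ is proportional to
$$\int_s^\infty e^{\beta u}d\mu(u)=e^{\beta s}A(s)+\beta\int_s^\infty e^{\beta u}A(u)\,du=\frac{\alpha\,e^{-(\alpha-\beta)s}}{\alpha-\beta}+o(v_n^{-1/2})e^{-3\alpha s/4}.$$
The last step holds uniformly in $s$, by (H3) for $P$ with exponent $7\alpha/8$. The array is thus admissible with $\alpha_n=\alpha-\beta$ and $\lambda=0$. As the sequence was arbitrary, Proposition 1 gives (ii).

If $\delta=\delta_n\to0$, then $S_Q=(S+O(\delta_n))(1+O(\delta_n))$. Hence $A_Q/S_Q\to c$, and Proposition 2 gives (iii).

For (i) we use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the expansion in Proposition 3(c), it states that all statistics $T_n'$ satisfy
$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in H}\mathbb E_{Q_h}\ell(T_n'-h)\ge\ell_0 .$$
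Apply this to $T_n'=\tau_n(Q_0)(T_n-\gamma_k)$. Note that $\sup_x|\ell(ax+a')-\ell(x)|\to0$ as $(a,a')\to(1,0)$. With (a) and (b), this proves (i) with the normalisation $\tau_n(Q_0)$, hence also with the larger one $\tau_n(P)$.

Finally, $\hat{\mathcal I}_n/\{v_n(Q_h)I_n(Q_h)\}\to1$ in probability under $Q_h$, by Proposition 1. The laws of the sample under $Q_h$ and $Q_0$ are contiguous by (c). Therefore $\tau_n(Q_h)\sim\tau_n(Q_0)$, which completes the proof of (i). ∎

### 5.1. Proof of Proposition 1

We use the notation $\bar f$, $\psi_f$, $T$, $V$, $\hat\pi$, $\hat\nu$, $M_0$ and $\Gamma$ of the Appendix. By Lemma 3, $N_k(L)\ge1$ with probability tending to one.

**Step 1: the weight.** The function $\hat q$ is monotone and $\int\hat q\,d\hat\pi=0$. By (10) and Lemma 3, its $\pi$-mean and $\|\hat\Psi/v-\psi_{\hat q}\|$ are both $O^*(v^{-1/2})\|\hat q\|$. Put
$$E(s)=\int_0^s(\hat\Psi/v-\psi_{\hat q})\,d\hat\nu+\int_0^s\psi_{\hat q}\,d(\hat\nu-\nu).$$
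The supremum and the variation of $\psi_{\hat q}$ are at most $2\|\hat q\|$. Hence $\|E\|=O^*(v^{-1/2})\|\hat q\|$.

By (2) and (7), the difference $\Delta=\hat q-q$ is such that $\Delta-T\Delta-E$ is constant. Lemma 1(c) gives $\|\Delta\|\le O^*(v^{-1/2})(\|q\|+\|\Delta\|)$. Consequently
$$\|\hat q-q\|=O^*(v^{-1/2}),\qquad\|\hat\Psi/v-\psi\|=O^*(v^{-1/2}).\tag{12}$$
This proves the claim about $\hat{\mathcal I}_n$.

Now cut $[0,L]$ into $\lceil v^{1/4}\rceil$ intervals of equal $\pi$-mass. By Lemma 3, $\hat\pi-\pi$ is uniformly $O^*(v^{-5/8})$ on their subintervals. The total variation of $\Delta$ is $O^*(1)$. Summing (10) over the intervals gives
$$\int\Delta\,d(\hat\pi-\pi)=O^*(v^{-5/8}).\tag{13}$$

**Step 2: the main term.** Put $\Phi=\hat q\hat R$. We use $\int\hat q\,d\hat\pi=\int q\,d\pi=0$, then (12), (13) and Lemma 3:
$$\int\Phi\,d\mu=\int\hat q\,d(\pi-\hat\pi)+\int\hat q\,\Big(\frac{\hat R}R-1\Big)d\pi=-\int q\,d\hat\pi-\int q\,\Gamma\,d\pi+O^*(v^{-5/8}).$$
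By Fubini's theorem, $\int q\Gamma\,d\pi=\int\psi\,d\Gamma$. Also $\sum_i\zeta_i=\int q\,dN_k+\int(\psi/y)\,dM_0$. Therefore
$$\sqrt v\int\Phi\,d\mu=-W+o_{\mathbb P}(1).\tag{14}$$

Both parts of $\sum_i\zeta_i$ are centred. Their variances are $v\int q^2d\pi$ and $v\int\psi^2d\nu$. For a failure from cause $k$ in the window, the martingale part of $\zeta_i$ equals $-w(s_i)$. The covariance is thus $-v\int qw\,d\pi=-v\int\psi^2d\nu$. Hence $\operatorname{Var}W=V(q)=I$.

The $|\zeta_i|$ have a common deterministic bound which is $O^*(1)$, and $I$ is bounded below. Lindeberg's theorem gives $W/\sqrt I\xrightarrow{d}\mathcal N(0,1)$.

**Step 3: a bound on the variation of $\Phi$.** Set $\Phi=0$ on $[L,\infty)$ and $\omega(s)=e^{-3\alpha s/4}$. We claim that
$$\int_{(0,\infty)}\omega\,|d\Phi|=O_{\mathbb P}(1).\tag{15}$$
The function $\hat q$ is increasing, $\hat q(0)\le0$, and the jump of $\Phi$ at $L$ is nonpositive. So the positive part of $d\Phi$ is at most $\hat R(s^-)\,d\hat q+|\hat q(0)|\,|d\hat R|$.

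Moreover $\Phi\ge\Phi(0)$, so integration by parts gives $\int_{(0,\infty)}\omega\,d\Phi\ge0$. The left side of (15) is therefore at most $2\int\omega\hat R(s^-)\,d\hat q+2|\hat q(0)|$.

By (12) and Lemma 1(b), $\hat q(0)=O_{\mathbb P}(1)$. With probability tending to one, $\hat R\le2R$ on the window. Integration by parts gives $|\int\omega R\,d\Delta|\le2\|\Delta\|$. Finally, by Lemma 1(a), $S\ge A$ and (H2),
$$\int\omega R\,dq=\int\omega R\,ds+\int\frac{\omega\psi}S\,d\Lambda\lesssim1+\int e^{-\alpha s/4}d\Lambda\lesssim1.$$
This proves (15).

**Step 4: the bias and the root.** Let $f$ be a fixed function with bounded continuous derivative. Replace $\Phi$ by $qR$, and then $\alpha e^{-\alpha s}ds$ by $d\mu$ using (9) and (10). This gives
$$\int f\Phi\,\alpha e^{-\alpha s}ds=\int fq\,d\pi+O^*(v^{-1/2})=\int f'\psi\,ds+O^*(v^{-1/2}).\tag{16}$$

Put $U(a)=\alpha_n\int\Phi e^{-as}ds$ and $f_\rho(s)=\gamma_ke^{\rho s}-h_\rho(e^s)$. The derivative of $e^{-\alpha s}h_\rho(e^s)$ is $\alpha e^{-\alpha s}f_\rho(s)$. So (H3) yields
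$$\sqrt v\,U(\alpha_n)=\sqrt v\int\Phi\,d\mu+\lambda\int f_\rho\Phi\,\alpha e^{-\alpha s}ds+\int\Phi\,de_n.$$
Since $e_n$ is continuous and $e_n(0)=0$, the last term equals $-\int_{(0,\infty)}e_n\,d\Phi$. It is $o_{\mathbb P}(1)$ by (15). Since $f_\rho'=-(1-\gamma_k\rho)e^{\rho s}$, (16) shows that the middle term is $-\lambda Im_n/\gamma_k^2+o_{\mathbb P}(1)$.

Taking $f(s)=s$ in (16) gives $U'(\alpha_n+x/\sqrt v)=-I+o_{\mathbb P}(1)$, uniformly for bounded $x$. With (14) we obtain, with the same uniformity,
$$\sqrt v\,U(\alpha_n+x/\sqrt v)=-W-\lambda Im_n/\gamma_k^2-xI+o_{\mathbb P}(1).$$
By Lemma 2, $U$ is positive to the left of $\hat\alpha$ and negative to its right. Since $W$ is tight and $m_n$ is bounded, $\sqrt v(\hat\alpha-\alpha_n)$ is tight. It then equals $-W/I-\lambda m_n/\gamma_k^2+o_{\mathbb P}(1)$. The delta method completes the proof. ∎

### 5.2. Proof of Proposition 2

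By monotonicity, $R(s)\to e^{-\alpha rs}$ and $1/S(s)\to ce^{\alpha s}$ locally uniformly. So the distribution functions of $\pi$ and $\nu$ converge locally uniformly, and the limits have densities
$$\alpha e^{-\alpha(1+r)s}\qquad\text{and}\qquad cr\alpha\,e^{\alpha(1+r)s}.$$

By Lemma 1(b) and Helly's theorem, every subsequence has a further subsequence along which $q$ converges pointwise. Along it, $\psi(s)=-\int_0^sq\,d\pi$ converges locally uniformly to some $\psi_\infty$, by (10) and dominated convergence. We can thus pass to the limit in (7). The limits are smooth, and differentiation gives
$$\psi_\infty''+\alpha(1+r)\psi_\infty'+cr\alpha^2\psi_\infty=-\alpha e^{-\alpha(1+r)s},\qquad\psi_\infty(0)=0.$$
The characteristic roots are $-\alpha\theta$ and $-\alpha\kappa$, where $\kappa=1+r-\theta\le(1+r)/2$. Hence $\psi_\infty=\psi_*+z\chi$ for some $z\in\mathbb R$, where
$$\psi_*(s)=\frac{e^{-\alpha(1+r)s}}\theta\int_0^se^{\alpha\kappa u}du,\qquad\chi(s)=\begin{cases}e^{-\alpha\kappa s}-e^{-\alpha\theta s}&\text{if }\kappa<\theta,\\ se^{-\alpha\theta s}&\text{if }\kappa=\theta.\end{cases}$$

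We determine $z$ by passing to the limit in (19). If $r\le1$, we use the integral over $[0,s]$. It converges to $\int_0^s\alpha e^{\alpha(1-r)u}du$.

If $r>1$, we use the integral over $[s,L]$. Potter's bounds give $R(u)\lesssim e^{-\alpha r'u}$ for some $r'>1$. By (9), the interval $[j,j+1]$ then contributes $O(e^{-\alpha(r'-1)j})$. The integral therefore converges to $\int_s^\infty\alpha e^{\alpha(1-r)u}du$.

In both cases,
$$\psi_\infty(s)=O\big(\sqrt s\,e^{-\alpha(1+r)s/2}\big)\qquad(s\to\infty).$$
The function $\psi_*$ satisfies this bound and $\chi$ does not. Thus $z=0$, and $\psi\to\psi_*$ along the whole sequence. By Lemma 1(a) and dominated convergence, for every $x\le0$,
$$\int e^{xs}\psi(s)\,ds\longrightarrow\frac1{\theta(\alpha\theta-x)(\alpha(1+r)-x)}.$$
Taking $x=0$ and $x=\rho$ gives (8). ∎

### 5.3. Proof of Proposition 3

**Step 1: the central law.** Let $P'$ be the law of a failure from a fixed cause other than $k$, at a Pareto time supported by $[te^L,\infty)$. Put
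$$Q_0=(1-\varepsilon_n)P+\varepsilon_nP',\qquad\varepsilon_n=\delta\bar F^{(k)}(t)/2.$$
Passing from $P$ to $Q_0$ leaves $A$ and $R$ unchanged and multiplies $v$ by $1-\varepsilon_n$. On $[0,L]$ it adds a constant, at least $\delta/2$, to $S$. So $\nu$ decreases, and (18) gives $\tau_n(Q_0)\le\tau_n(P)$.

From now on all quantities refer to $Q_0$. In particular $B=S(L)-A(L)\ge\delta/2$.

Since $q$ is increasing and centred, $q(L)\ge0$ and $\psi\le q(L)AR$. Hence $\psi\,d\nu\le2\delta^{-1}q(L)A\,d\Lambda$. By (H2), we can fix $s_0$ such that $2\delta^{-1}\int_{s_0}^LA\,d\Lambda\le1/2$ for large $n$. Then (7) gives $q(L)\le q(s_0)+L+q(L)/2$. By Lemma 1(b), $q(L)=O(L)$.

**Step 2: a least favourable direction.** In this step $s=\log(X/t)$, and $\mathsf E$ denotes expectation under $Q_0$ divided by $\bar F^{(k)}(t)$. Put $D=\int_L^\infty(q(L)+u-L)\,d\mu(u)$. Define $\phi=\phi_1+\phi_2$ by
$$\phi_1=q(s)\mathbb I_{\mathcal C=k,\,0<s\le L}-w(s\wedge L)\mathbb I_{s>0},\qquad \phi_2=\mathbb I_{s>L}\Big\{(q(L)+s-L)\mathbb I_{\mathcal C=k}-\frac DB\,\mathbb I_{\mathcal C\ne k}\Big\}.$$
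By (7), $\phi=q(0)+s$ on $\{\mathcal C=k,\ s>0\}$. By construction $\mathsf E\phi_2=0$. Moreover $\mathsf E\phi_2^2\to0$, because $q(L)=O(L)$, $A(u)\lesssim e^{-3\alpha u/4}$ and $B\ge\delta/2$.

We have $q\,d\mu=-d\psi/R$ and $S\,dw=\psi\,d(1/R)$. So, for $0\le u\le L$,
$$\mathsf E[\phi_1\mathbb I_{s>u}]=\int_u^Lq\,d\mu-\int_u^LS\,dw-S(u)w(u)=S(u)\Big\{\frac{\psi(u)}{y(u)}-w(u)\Big\}.$$
It follows that $\mathsf E\phi_1=0$. It also follows that $\mathbb E[\phi_1\mid Z,\xi]$ is the variable $\zeta$ associated with the observation $(Z,\xi)$.

On $\{\mathcal C\ne k\}$, the function $\phi$ is uniformly $O^*(1)$, and
$$\mathsf E[|\phi|\mathbb I_{\mathcal C\ne k}]\le\int\psi\,d(1/R)+D=O^*(1).$$
On $\{\mathcal C=k\}$ we use $\phi=q(0)+s$ and the exponential bound on $A$. With $\beta=h/\sqrt{vI}$, we conclude that
$$\mathsf E\big[|\phi|^pe^{2|\beta\phi|}\big]=O^*(1),\qquad p=1,2,4.\tag{17}$$

**Step 3: the alternatives.** Let $Q_h$ have density $1$ on $\{X\le t\}$ and $e^{\beta\phi}/c_\beta$ on $\{X>t\}$ with respect to $Q_0$. With $\Xi=e^{\beta\phi}-1-\beta\phi\ge0$, the normalising constant is $c_\beta=1+\mathsf E\Xi/S(0)$. The density can be written $1+\beta\phi+\varrho$, where
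$$\varrho=\mathbb I_{X>t}\,\frac{\Xi-(c_\beta-1)(1+\beta\phi)}{c_\beta}.$$
We have $\mathsf E\varrho=0$. By (17) and $S(0)\ge1$, we also have $\mathsf E|\varrho|=O^*(v^{-1})$ and $\mathsf E\varrho^2=O^*(v^{-2})$.

So the total variation distance from $Q_h$ to $Q_0$ is $o(\bar F^{(k)}(t))$. Above $t$, cause $k$ is tilted by a multiple of $x^\beta$. Since $I$ is bounded below, (a) follows. The rest of (b) follows from $\gamma_k(Q_h)=1/(\alpha-\beta)$.

Let $f(X,\mathcal C)$ be centred and vanish on $\{X\le t\}$. Then $\mathbb E[f\mid Z,\xi]$ vanishes on $\{Z\le t\}$, and Jensen's inequality gives
$$n\,\mathbb E\big(\mathbb E[f\mid Z,\xi]^2\big)\le n\,\mathbb E[f^2\mathbb I_{Z>t}]=v\,\mathsf Ef^2 .$$
Apply this to $f=\beta\phi_2+\varrho$. The likelihood ratio of the $i$th observation is the conditional expectation of the density given $(Z_i,\xi_i)$. It therefore equals $1+u_i$, where $u_i=\beta\zeta_i+\varrho_i$, $\mathbb E\varrho_i=0$ and $n\mathbb E\varrho_i^2\to0$.

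By Step 2 of Section 5.1, the $|\beta\zeta_i|$ are bounded by a deterministic null sequence, and $n\beta^2\mathbb E\zeta_1^2=h^2$. Hence, in probability,
$$\max_i|u_i|\to0,\qquad\sum_iu_i^2\to h^2,\qquad\sum_iu_i-hW/\sqrt I\to0.$$
Expanding $\sum_i\log(1+u_i)$ proves (c), with $W_n'=W/\sqrt I$. ∎

### 5.4. Proof of Corollary 1

Put $\bar H=\bar F\bar G$, so that $n\bar H(et)=vy(1)\gtrsim v$. As in the proof of Lemma 3, with probability tending to one the number at risk exceeds $n\bar H/2$ throughout $[0,et]$. Stop the martingale in the Duhamel formula for $\bar G_n/\bar G-1$ when $\bar G_n/\bar G$ first reaches $2$. On the event above, its predictable variation at $et$ is at most
$$\frac8n\int_0^{et}\frac{dG}{\bar G\bar H}\le\frac8{n\bar H(et)}\lesssim\frac1v.$$
Lenglart's inequality gives $\sup_{[0,et]}|\bar G_n/\bar G-1|=O_{\mathbb P}(v^{-1/2})$.

By Chebyshev's inequality and (9), $\int_0^1R^{-1}d\hat\pi=1-e^{-\alpha}+O_{\mathbb P}(v^{-1/2})$. With Theorem 1, this shows that $\hat p/\bar F^{(k)}(t)=1+O_{\mathbb P}(v^{-1/2})$.

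Since $\rho<0$, (11) gives $\log(x^{(k)}_{p_n}/t)=\gamma_k\log d_n+O(|g(t)|)$. Therefore
$$\log(\hat x_n/x^{(k)}_{p_n})=(\hat\gamma^*_{n,k}-\gamma_k)\log d_n+O_{\mathbb P}(v^{-1/2}).$$
The right side tends to zero in probability, and the result follows by exponentiating. ∎

## 6. Appendix

For a bounded measurable $f$ on $[0,L]$, let $\bar f=\int f\,d\pi/\pi[0,L]$, and put
$$\langle f_1,f_2\rangle=\int(f_1-\bar f_1)(f_2-\bar f_2)\,d\pi,\qquad\psi_f(s)=\int_s^L(f-\bar f)\,d\pi,\qquad Tf(s)=\int_0^s\psi_f\,d\nu.$$
By Fubini's theorem, $\langle f_1,Tf_2\rangle=\int\psi_{f_1}\psi_{f_2}\,d\nu$. So $T$ is symmetric and nonnegative. Define
$$V(f)=\langle f,f-Tf\rangle=\langle f,f\rangle-\int\psi_f^2\,d\nu.$$
This is the variance functional of Kaplan–Meier and Aalen–Johansen integrals (Stute, 1995; Worms and Worms, 2018). We write $\mathrm{id}(s)=s$.

**Lemma 1.** *System (7) has a unique bounded solution. It is increasing, $\psi\ge0$, and*
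$$I=V(q)=\max_f\{2\langle f,\mathrm{id}\rangle-V(f)\},\tag{18}$$
$$\psi(s)^2\le I\,A(s)^2\min\Big\{\int_0^sR\,d(1/A),\ \int_s^LR\,d(1/A)\Big\}.\tag{19}$$
*For an admissible array, moreover:*

*(a) $I$ and $\pi[0,1]$ are bounded away from $0$ and $\infty$, and $\psi(s)\lesssim e^{-\alpha s/2}$;*

*(b) $q$ is bounded on each fixed compact interval, uniformly in $n$, and $\|q\|=O^*(1)$;*

*(c) if $f-Tf-E$ is constant, then $\|f-\bar f\|\le O^*(1)\|E\|$, with a deterministic factor independent of $f$ and $E$.*

*Proof.* We begin with a variant of the hazard identity of Efron and Johnstone (1990). Put $\eta=f-\bar f-\psi_f/(AR)$. The function $\psi_f$ vanishes at $0$ and at $L$. Integrating $d\{\psi_f^2/(AR)\}$ over $[0,L]$ therefore gives
$$\int\eta^2d\pi=\langle f,f\rangle-\int\frac{\psi_f^2}{AR}\,d\Lambda\le V(f),$$
where the inequality uses $S\ge A$.

Also $d(\psi_f/A)=-\eta\,d\pi/A$. Integrate this from either end of the window and apply the Cauchy–Schwarz inequality. We obtain (19) with $\psi_f$ and $V(f)$ in place of $\psi$ and $I$. As $R\le1$, it follows that $\psi_f^2\le V(f)A$. With $\nu_L=\nu[0,L]$, we deduce
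$$\langle f,f\rangle\le(1+\nu_L)V(f),\qquad\|Tf\|\le\nu_LV(f)^{1/2}.\tag{20}$$

Thus $T$ is a strict contraction for the seminorm $\langle f,f\rangle^{1/2}$, and $\sum_{j\ge0}T^j\mathrm{id}$ converges uniformly. Its centred version solves (7). The difference $f$ of two solutions has $V(f)=0$, so $Tf=0$ by (20). It is then constant and centred, hence zero.

If $f$ is nondecreasing, then $\psi_f\ge0$ and $Tf$ is nondecreasing. So $q$ is increasing and $\psi\ge0$.

Since $q-Tq-\mathrm{id}$ is constant, $V(q)=\langle q,\mathrm{id}\rangle=I$. For the same reason, $2\langle f,\mathrm{id}\rangle-V(f)=I-V(f-q)$. This proves (18) and (19).

(a) From $\psi\le\sqrt{IA}$ we get $I\le(\int\sqrt A\,ds)^2$. The upper bounds follow from (9) and $\pi[0,L]\le1$. On $[0,1]$ we have $\pi\ge e^{-2b}\mu$, and $\mu$ converges weakly to an exponential law. So $\pi[0,1]$ and $\langle\mathrm{id},\mathrm{id}\rangle$ are bounded below. By (18), $I\ge\langle\mathrm{id},\mathrm{id}\rangle$.

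(b) By (7) and (a), $0\le q(s)-q(0)\lesssim s+\nu[0,s]$. This is $O(1)$ for fixed $s$, and $O^*(1)$ for $s=L$. It remains to bound $q(0)$. We have $q(0)\le0$, while
$$q(1)\,\pi[0,1]\ge\int_0^1q\,d\pi=-\psi(1).$$
So $q(1)$, and hence $q(0)$, is bounded below.

(c) Here $V(f)=\langle f,E\rangle\le\langle f,f\rangle^{1/2}\|E\|$. By (20), $\|Tf\|\le\nu_L(1+\nu_L)^{1/2}\|E\|$. Finally, $\|f-\bar f\|\le2(\|Tf\|+\|E\|)$. ∎

**Lemma 2.** *Almost surely on $\{N_k(L)\ge1\}$, system (2) has a unique solution, which is strictly increasing. The function $a\mapsto\int\hat q\hat Re^{-as}ds$ has a unique real zero. It is positive to the left of this zero and negative to the right.*

*Proof.* Almost surely, the positive $s_i$ are distinct and differ from $L$. In this proof, define $\bar f$, $\langle\cdot,\cdot\rangle$, $\psi_f$ and $T$ with $dN_k$ and $Y^{-2}dN_0$ in place of $d\pi$ and $d\nu$.

List the positive $s_i$ in decreasing order. Let $x_j$ be the value of $f-\bar f$ at the $j$th point if it is a failure from cause $k$ in the window, and let $x_j=0$ otherwise. The $x_j$ sum to zero, so Helmert's identity reads
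$$\langle f,f\rangle=\sum_jx_j^2=\sum_{j\ge2}\frac{j-1}j\Big(x_j-\frac{x_1+\dots+x_{j-1}}{j-1}\Big)^2.$$
At a censored point of rank $j\ge2$ in the window, $Y=j$ and the summand equals $\psi_f^2/\{j(j-1)\}$. At the point of rank one, $\psi_f=0$. Hence $\langle f,Tf\rangle\le(1-1/j^*)\langle f,f\rangle$, where $j^*$ is the number of exceedances.

Since $\|Tf\|$ is bounded by a multiple of $\langle f,f\rangle^{1/2}$, the series argument of Lemma 1 applies. It gives existence and uniqueness, and shows that $\hat q-\mathrm{id}$ is nondecreasing.

As $\int\hat q\,dN_k=0$, the function $\hat q$ changes sign at a point $s^*$ between the first and the last jump of $N_k$ in the window, endpoints included. The function $\hat R$ is positive up to a point beyond $s^*$. Therefore $a\mapsto\int\hat q\hat Re^{-a(s-s^*)}ds$ decreases strictly from $+\infty$ to $-\infty$. ∎

For the last lemma, put
$$d\hat\pi=\frac{dN_k}v,\qquad d\hat\nu=\frac{v\,dN_0}{Y^2},\qquad M_0(s)=N_0(s)-\int_0^sY\,d\Lambda,\qquad\Gamma(s)=\int_0^s\frac{dM_0}{vy}.$$

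**Lemma 3.** *For an admissible array, uniformly over intervals $J\subset[0,L]$,*
$$|\hat\pi(J)-\pi(J)|\le O^*(1)\big\{\sqrt{\pi(J)/v}+1/v\big\},\qquad|\hat\nu(J)-\nu(J)|=O^*(v^{-1/2}).$$
*Moreover $\|\hat R/R-1\|=O^*(v^{-1/2})$ and $\|\hat R/R-1+\Gamma\|=O^*(v^{-1})$.*

*Proof.* The count $v\hat\pi(J)$ is binomial with mean $v\pi(J)$. Cut the window into $\lceil v\rceil$ cells of equal $\pi$-mass. Apply Bernstein's inequality to each of the $O(v^2)$ unions $J$ of consecutive cells. With probability tending to one, all these counts differ from their means by $O(\sqrt{v\pi(J)\log v}+\log v)$. Any interval lies between two such unions whose masses differ by at most $2/v$. This proves the first bound.

The process $\#\{i:s_i>s\}/(vy(s))$ is a martingale with mean one. Its variance at $L$ is at most $1/(vy(L))$. Doob's inequality and (9) give $\|Y/(vy)-1\|=O^*(v^{-1/2})$. In particular, $Y(L)>0$ with probability tending to one.

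We now use three standard facts (Andersen et al., 1993, Chapters II and IV).

- The process $M_0$ is a martingale with predictable variation $\int_0^sY\,d\Lambda$.
- By Lenglart's inequality, a stochastic integral against $M_0$ whose predictable variation is $O^*(a_n^2)$ has supremum $O^*(a_n)$.
- On $\{Y(L)>0\}$, Duhamel's formula gives $\hat R(s)/R(s)-1=-\int_0^s\hat R(u^-)\,\{R(u)Y(u)\}^{-1}dM_0(u)$.

The last integral has predictable variation at most $\Lambda(L)/\{R(L)^2Y(L)\}=O^*(v^{-1})$. This bounds $\hat R/R-1$. Next,
$$\frac{\hat R(s)}{R(s)}-1+\Gamma(s)=\int_0^s\Big(\frac{Y(u)}{vy(u)}-\frac{\hat R(u^-)}{R(u)}\Big)\frac{dM_0(u)}{Y(u)}$$
has predictable variation $O^*(v^{-2})$. Finally,
$$(\hat\nu-\nu)[0,s]=\int_0^s\frac v{Y^2}\,dM_0+\int_0^s\Big(\frac vY-\frac1y\Big)d\Lambda .$$
The first term has predictable variation $O^*(v^{-1})$, and the second is uniformly $O^*(v^{-1/2})$. ∎

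## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* 10, 151–174.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behaviour. *J. Statist. Plann. Inference* 202. arXiv:1804.06583.

Bladt, M., Goegebeur, Y. and Guillou, A. (2026). Asymptotically unbiased estimation of the extreme value index under random censoring. *Insurance Math. Econom.* 127, 103225.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

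de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Einmahl, J. H. J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

Mao, L. and Lin, D. Y. (2017). Efficient estimation of semiparametric transformation models for the cumulative incidence of competing risks. *J. R. Stat. Soc. B* 79. arXiv:1602.01787.

Necir, A., Guesmia, N. E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser.

Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist.* 23, 422–439.

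van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Worms, J. and Worms, R. (2018). Extreme value statistics for censored data with heavy tails under competing risks. *Metrika* 81. arXiv:1701.05458.
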